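# Tight exponents for extracting concepts under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Boolean matrix with $n$ rows and $m\gg n$ columns, transposition allows constrained concepts to be extracted in time exponential in $n$ alone. We determine how far the exponent of $n$ can be lowered for nine basic conjunctions of an anti-monotone and a monotone constraint. Under the Satisfiability Hypothesis, eight of them require time $2^{n^{1-o(1)}}$ just to decide whether a solution exists. For the ninth, a minimum frequency together with a maximum frequency, the lower bound is $2^{n^{1/2-o(1)}}$. We show that this smaller bound is attained: unconditionally, the concepts satisfying any constraint on frequency can be listed with delay $m^{\sqrt n\,\log^{O(1)}n}$ in polynomial space.

**Keywords:** Data mining, Formal concepts, Closed itemsets, Constraints, Lower bounds, Sumsets.

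## 1. Motivations

A gene expression study typically measures thousands of genes in few experiments. After thresholding, it yields a Boolean matrix with a row for each experiment and a column for each gene. A *concept* is a maximal rectangle of ones in this matrix, and its *frequency* is its number of rows.

Concepts are too numerous to be read one by one, so the analyst constrains them, often from two sides. A group of genes seen in very few experiments may be noise, while a group seen in nearly all of them distinguishes nothing. One therefore asks for a frequency that is neither too low nor too high. Such a query can fail although each half of it succeeds. In Table 1, the frequencies 0, 1, 3 and 5 occur, but 2 does not.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $o_1$ | 0 | 1 | 0 |
| $o_2$ | 0 | 1 | 0 |
| $o_3$ | 1 | 0 | 0 |
| $o_4$ | 1 | 0 | 1 |
| $o_5$ | 1 | 1 | 0 |

*Table 1. A matrix with gaps among its frequencies.*

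Jeudy and Rioult [1, 2] handle such queries by projecting the constraint onto sets of rows and mining the transposed matrix. With $n$ rows, at most $2^n$ sets are examined. We ask how much of this exponential cost is necessary.

### 1.1 Our contribution

The question has two parts.

1. **Lower bounds.** We give matrices showing that, under the Satisfiability Hypothesis, the cost cannot be reduced to $2^{O(n^\theta)}$ for any $\theta$ below the value in Table 2.
2. **Tightness.** Transposition attains the eight entries equal to 1. Most of this article is devoted to proving that the entry $1/2$ is attained too.

| | $O\subseteq Q$ | $\lvert A\rvert\ge\alpha$ | $\mathrm{Freq}(A)\le\gamma'$ |
|---|---|---|---|
| $A\subseteq E$ | 1 | 1 | 1 |
| $\lvert A\rvert\le\alpha'$ | 1 | 1 | 1 |
| $\mathrm{Freq}(A)\ge\gamma$ | 1 | 1 | **1/2** |

*Table 2. Exponents of the conjunctions of two constraints on a concept with columns $A$ and rows $O$. The sets $E,Q$ and the thresholds are part of the input.*

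Concerning the first part, Kuznetsov [3] proved that deciding the existence of a concept of prescribed size is NP-complete. Membership constraints are also known to be NP-hard [4, 5]. Chen et al. [6] use the Satisfiability Hypothesis to bound the cost of counting concepts. Our reductions are elementary and close in spirit to the earlier hardness proofs. What matters here is their number of rows.

Concerning the second part, a single frequency threshold can be handled with polynomial delay [7]. CARPENTER [8] and D-Miner [9] exploit the shape of the data, but give no subexponential guarantee for two thresholds. If the rows are distinct and each has exactly two zeros, finding a prescribed frequency amounts to finding an induced subgraph with a prescribed number of edges. Lin and Chen [10] proved this fixed-parameter tractable in that number. For general matrices, we know of no earlier bound of the form $m^{O(n^{1-\varepsilon})}$, even for deciding whether some itemset has frequency exactly $\gamma$.

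Our upper bound borrows from the theory of dense subset sums: the removal of almost-divisors [11], growth by averaging [12], and the use of a theorem of Lev [13] as in [14]. These arguments concern numbers that add. Here the sets overlap, so the contribution of each depends on the others. We overcome this by showing that a set which is expensive to isolate from the others can be given many different contributions.

Section 2 fixes the definitions and Section 3 proves the lower bounds. Section 4 shows that attributes can be exchanged without changing the frequency. Section 5 turns these exchanges into an algorithm, and Section 6 concludes.

## 2. Definitions

A database is a relation between a set $\mathcal A=\{a_1,\dots,a_m\}$ of **attributes** and a set $\mathcal O$ of $n$ **objects**. We assume $m,n\ge2$.

### 2.1 Galois connection

Let $g(A)$ be the set of objects having all attributes of $A$, and let $f(O)$ be the set of attributes shared by all objects of $O$. A **concept** is a pair $(A,O)$ with $A=f(O)$ and $O=g(A)$. The frequency of $A$ is $\mathrm{Freq}(A)=|g(A)|$.

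The **zero set** of $a_i$ is $S_i=\mathcal O\setminus g(\{a_i\})$. A **union** is a union of zero sets, possibly of none. The map $(A,O)\mapsto\mathcal O\setminus O$ is a bijection from concepts to unions. It sends concepts of frequency $\gamma$ to unions of size $n-\gamma$.

**Example 1.** In Table 1, the zero sets are $o_1o_2$, $o_3o_4$ and $o_1o_2o_3o_5$. Their unions have sizes 0, 2, 4 and 5.

### 2.2 Constraints

A constraint is a Boolean condition on concepts. The constraints labelling the rows of Table 2 are anti-monotone: they are preserved when $A$ shrinks. Those labelling the columns are monotone.

A **frequency constraint** has the form $\mathrm{Freq}(A)\in\Gamma$, where $\Gamma\subseteq\{0,\dots,n\}$. This includes every Boolean combination of frequency thresholds.

### 2.3 Problem definition

We want to list, without repetition, the concepts satisfying a constraint. The **delay** of an algorithm bounds the time before its first output, between consecutive outputs, and after its last output. If there is no output, it bounds the total time.

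The **exponent** of a class of constraints is the infimum of those $\theta$ for which delay $2^{O(n^\theta)}$ is possible whenever $m$ is polynomially bounded in $n$. Testing every set of objects shows that all classes in Table 2 have exponent at most 1.

The **Satisfiability Hypothesis** (SH) of Stearns and Hunt [15] states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $\ell$ cannot be decided in time $2^{O(\ell^{1-\varepsilon})}$. It is unaffected by the recently reported refutations of the Exponential Time Hypothesis [16].

## 3. Lower bounds for classical constraints

**Theorem 1.** *Assume SH and let $\varepsilon>0$. For a class with entry $\theta$ in Table 2, the existence of a concept satisfying the constraint cannot be decided in time $2^{O(n^{\theta-\varepsilon})}$, even when $m=O(n^4)$.*

*Proof.* A CNF formula of length $\ell$ reduces to a formula $\varphi$ with $N=O(\ell)$ variables and $M=O(\ell)$ distinct clauses of at most three literals. We may assume that $N\ge2$ and that $\varphi$ includes every clause $x_i\vee\neg x_i$. Note that $M=O(N^3)$. It suffices to encode $\varphi$ with $O(\ell)$ objects for the entries 1, and with $O(\ell^2)$ objects for the entry $1/2$.

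*The first two rows.* The objects are the $2N$ literals, which form $Q$, and $z_1,\dots,z_N$. For each literal $y$ of $x_i$, create an attribute with zero set $\{y,z_i\}$. These attributes form $E$. For each clause, create $N+1$ attributes whose zero set is that clause.

If a concept satisfies $A\subseteq E$ or $|A|\le N$, it contains no clause attribute. Thus $O$ meets every clause. Let $t$ be the number of variables with both literals in $O$. Then
$$|O\setminus Q|=t,\qquad |A|=N-t,\qquad |O|=N+2t.$$
Each of $O\subseteq Q$, $|A|\ge N$ and $\mathrm{Freq}(A)\le N$ forces $t=0$, so that $O$ is a satisfying assignment. Conversely, the true literals of a satisfying assignment are the objects of a concept satisfying all five constraints.

*The last row, first and third entries.* Take one object for each clause and $w$ copies of each literal. The copies form $Q$. For each clause $K$ and each literal $y\in K$, create an attribute whose zero set consists of $K$ and the copies of $y$.

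A union involving $t$ literals and $r$ clauses has size $wt+r$. If $r=M$, its literals meet every clause, so $t\ge N$. The pair $(t,r)=(N,M)$ occurs exactly when $\varphi$ is satisfiable. For $w=1$, this pair is characterized by $O\subseteq Q$ and $\mathrm{Freq}(A)\ge N$. For $w=M+1$, it is characterized by $\mathrm{Freq}(A)=wN$.

*The remaining entry.* Use Karp's graph [17]. Its vertices are the occurrences of literals, and two are adjacent when they belong to different clauses and are not complementary. Take the vertices as objects and the edges as zero sets. A concept with $\mathrm{Freq}(A)\ge n-M$ and $|A|\ge\binom M2$ exists exactly when there is an $M$-clique, that is, when $\varphi$ is satisfiable. ∎

Only the reduction to two frequency thresholds is quadratic. The next two sections show that this loss is unavoidable under SH.

## 4. Exchanges of attributes

Throughout, put
$$\lambda=\lfloor\log_2n\rfloor+1,\qquad D=2\lambda,\qquad \kappa=D^2\lambda,\qquad \delta=\lceil\sqrt n\,\rceil .$$
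Let $\Lambda$ be $\lambda^5$ times a sufficiently large absolute integer constant, and let
$$q=\Lambda^8\delta=O(\sqrt n\,\log^{40}n).$$

### 4.1 Definitions and properties

A **counting polynomial** is a multilinear polynomial in 0/1 variables, of degree at most $D$, whose coefficients are nonnegative integers with sum at most $n$. We identify a monomial with its set of variables. The **weight** of a variable is the sum of the coefficients of the monomials containing it.

Fixing some variables gives a **restriction**. This is again a counting polynomial, and no weight increases.

For a set $L$ of variables, let $F^L$ be the sum of the terms of $F$ that meet $L$. The **$L$-content** of $F$ is the gcd of the coefficients of $F^L$, or 0 if $F^L=0$. Congruence modulo 0 means equality.

**Definition 1 (Kit).** An *$L$-kit* of $F$ is a set of variables that contains a monomial of highest degree of $F^L\bmod d$, for every integer $d\ge0$ such that $F^L\not\equiv0\pmod d$.

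We omit $L$ when it consists of all variables.

**Property 1.** *If a restriction fixes no variable of an $L$-kit, that set remains an $L$-kit and the $L$-content is unchanged.*

Indeed, the new coefficient of a monomial is its old coefficient plus those of some proper supersets. Hence the degree of $F^L$ modulo $d$ cannot increase, and an untouched monomial of highest degree keeps its coefficient modulo $d$.

The next proposition provides many kits, so that some will survive later restrictions.

**Proposition 1.** *Let $F$ be a counting polynomial, $L$ a set of variables, $x$ a point and $b\ge1$ an integer. One can fix a set $Z$ of variables to their values in $x$ so that the restriction has $b$ disjoint $L$-kits, each of size at most $\kappa$. Together, $Z$ and these kits have at most $\Lambda b$ variables.*

*Proof.* For $1\le j\le D$, let $c_j$ be the gcd of the coefficients of $F^L$ in degrees at least $j$. The degree of $F^L\bmod d$ is the largest $j$ with $d\nmid c_j$. Each $c_j$ is already the gcd of at most $\lambda$ of these coefficients, since a positive gcd at least halves whenever it changes. The corresponding monomials, over all $j$, give an $L$-kit of size at most $\kappa$.

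Fix this kit as in $x$, and repeat. At each step, every $c_j$ is replaced by a multiple that is either 0 or at most $n$. Thus $(c_1,\dots,c_D)$ changes at most $D\lambda$ times. Among the first $(D\lambda+1)b$ polynomials, some $b$ consecutive ones have the same vector, and hence the same degree modulo every $d$.

By the description of coefficients following Property 1, their $b$ kits are all $L$-kits of the first of them. Let $Z$ be the union of the earlier kits. At most $(D\lambda+1)\kappa b\le\Lambda b$ variables are involved. ∎

### 4.2 Construction of absorbers

Write $F=x_v\,\partial_vF+(\text{terms without }v)$. The **neighbours** of $v$ are the variables occurring in $\partial_vF$. Fixing all of them **isolates** $v$. It then occurs only in a linear term, whose coefficient is the chosen value of $\partial_vF$. Fixing further variables does not alter this coefficient.

**Definition 2 (Absorber).** An *absorber* consists of values for a set $J$ of variables and a disjoint set $I\subseteq L$ of variables that these values isolate. Its *size* is $|I|+|J|$. Its *sums* are the subset sums of the coefficients of the variables in $I$.

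We use the following result.

**Lev's theorem** [13, Corollary 1]. *Let $r,l\ge1$ and $N\ge3$. Let $B_1,\dots,B_r\subseteq[0,l]$ be sets of at least $N$ integers each, none contained in an arithmetic progression of difference greater than 1. If $r\ge2\lceil(l-1)/(N-2)\rceil$, then $B_1+\dots+B_r$ contains a block of consecutive integers of length $r(N-1)$.*

**Proposition 2.** *Let $1\le\sigma\le n$ be an integer. Let $F$ be a counting polynomial with $L$-content $c\ne0$ and with $\Lambda\sigma$ disjoint $L$-kits.*

*(a) If every variable of $L$ has weight at most $\sigma$, there is an absorber of size less than $\Lambda\sigma$ whose sums contain $\sigma$ consecutive multiples of $c$.*

*(b) Suppose instead that the variables are partitioned into blocks of size at most $\kappa$, and that for each variable $v$, the monomials containing $v$ and a variable of another block have total coefficient at most $\sigma$. Then for each integer $M\in(\sigma,2\sigma]$, there is an absorber of size less than $\Lambda\sigma$ whose sums represent all multiples of $c$ modulo $M$.*

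*Proof.* In case (a), set $M=0$. Let $d_0=\gcd(c,M)$. In case (b) we may assume $d_0<M$, since otherwise the empty absorber works.

*Many neighbours give many values.* Suppose that $v\in L$ has $\Delta$ neighbours in some restriction. Start with all of them equal to 0, except that in case (b) those in the block of $v$ are set to 1. Repeatedly choose a monomial of $\partial_vF$ containing a 0, and set all its variables to 1. Each step changes at most $D$ variables and strictly increases $\partial_vF$. The total increase is at most $\sigma$. Consequently,
$$\partial_vF\text{ takes at least }(\Delta-\kappa)/D\text{ values modulo }M,\qquad\text{and}\qquad \Delta\le\kappa+D\sigma. \tag{1}$$

We isolate variables of $L$ one after another, in rounds. A variable is *used* once it has been fixed or placed in $I$. We verify below that fewer than $\Lambda\sigma$ variables are ever used, so some kit is always untouched.

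Let $\Delta_i$ be the largest number of neighbours of an unused variable of $L$ at the start of round $i$. This sequence is nonincreasing. Each round has two phases.

*First phase: the gcd.* Start with $d=M$. While $d\ne d_0$, we have $d\nmid c$. An untouched kit therefore supplies an unused $v\in L$ with $\partial_vF\not\equiv0\pmod d$. This polynomial has a value $a\not\equiv0\pmod d$: evaluate it at the indicator of a minimal monomial whose coefficient is nonzero modulo $d$. Isolate $v$ with coefficient $a$, place it in $I$, and replace $d$ by $\gcd(d,a)$.

All such values are multiples of $c$, so we reach $d_0$ within $\lambda$ steps. Perform this procedure twice.

*Second phase: growth.* Let $B$ be the set of subset sums modulo $M$ of the coefficients obtained so far in this round. Take an unused variable of $L$ with the most neighbours. Isolate it with a value $a$ maximizing $|B\cup(B+a)|$, and place it in $I$. Do this $2\lambda$ times.

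We have $\sum_a|B\cap(B+a)|\le|B|^2$. Thus a step multiplies $|B|$ by at least $3/2$ whenever at least $2|B|$ values are available. Each chosen variable has at least $\Delta_{i+1}$ neighbours. If the final set had fewer than $(\Delta_{i+1}-\kappa)/(2D)$ elements, then by (1) every step would give this growth. The final set would have more than $n\ge\sigma$ elements, contradicting the second part of (1).

Let $B_i$ be the final set. In case (b), represent it in $[0,M)$ and adjoin $M$. Then $B_i$ contains 0, has gcd $d_0$, and lies in $[0,l]$, where $l=4\lambda\sigma$. The first phase ensures $|B_i|\ge3$. Hence
$$|B_i|\ge N_i:=\max\left\{3,\left\lceil\frac{\Delta_{i+1}-\kappa}{2D}\right\rceil\right\},$$
and the $N_i$ are nonincreasing.

*Termination.* Stop at the first round $r$ with $r(N_r-2)\ge4l$. Thus $r\le4l$. Since $N_r\le l+1$, we have $r\ge2\lceil(l-1)/(N_r-2)\rceil$. Lev's theorem, applied to the sets $B_i/d_0$, shows that $B_1+\dots+B_r$ contains at least $2\sigma$ consecutive multiples of $d_0$. This gives the required sums in both cases.

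*Size.* For $i<r$ we have $N_i<2+4l/i$, and hence $\Delta_{i+1}\le\kappa+4D+8Dl/i$. Round $i$ uses at most $4\lambda(1+\Delta_i)$ variables. Bounding $\Delta_1$ by (1), the total is at most
$$4\lambda\bigl[4l(1+\kappa+4D)+D\sigma+8Dl(1+\ln(4l))\bigr]=O(\lambda^5\sigma).$$
The same estimate holds at every intermediate stage. It is less than $\Lambda\sigma$ by the choice of $\Lambda$. ∎

### 4.3 Exchanges preserving the frequency

We can now prove that, among $q$ removable sets and $q$ new sets with little overlap, some removals and additions cancel exactly.

**Proposition 3 (Exchange).** *Let $C\subseteq\mathcal O$, let $\mathcal R$ and $\mathcal N$ be families of $q$ subsets of $\mathcal O$ each, and put $U=C\cup\bigcup\mathcal R$. Suppose that:*

1. *each member of $\mathcal R$ has an object lying neither in $C$ nor in another member of $\mathcal R$;*
2. *each member of $\mathcal N$ has an object outside $U$;*
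3. *each member of $\mathcal R\cup\mathcal N$ has at most $\delta$ objects outside $C$, and each object outside $C$ lies in at most $D$ members.*

*Then some $\mathcal X\subseteq\mathcal R\cup\mathcal N$ contains a member of $\mathcal N$ and satisfies $|C\cup\bigcup\mathcal X|=|U|$.*

*Proof.* Give each member $S$ a variable $x_S$, equal to 1 when $S$ is left out. The number of uncovered objects is
$$F=\sum_{o\notin C}\ \prod_{S\ni o}x_S.$$
This is a counting polynomial with all weights at most $\delta$. Let $x$ be the point that selects exactly $\mathcal R$, and put $k=F(x)$. Write $x^X$ for $x$ with the variables of $X$ flipped. Condition 1 gives $q\le n$. Put $p=\Lambda^6\delta$.

*Step 1: reserve kits.* Apply Proposition 1 at $x$, with $b=p$ and with $L$ consisting of all variables. We obtain a restriction $F_0$ with $p$ disjoint kits. All points below are points of this restriction. If $c_0$ is its content, every value of $F_0$ is congruent to $k$ modulo $c_0$.

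Since $q=\Lambda^2p$, we can choose, outside the fixed variables and the kits, subfamilies $\mathcal R'\subseteq\mathcal R$ and $\mathcal N'\subseteq\mathcal N$ of size $2\lambda p$ each, and one more member $e\in\mathcal N$. Flipping $e$ at $x$ changes $F_0$, so $c_0\ne0$.

*Step 2: choose the side with smaller effects.* For $X$ contained in $\mathcal R'$ or in $\mathcal N'$, let $\mathrm{vol}(X)=|F(x^X)-k|$. This is the number of objects lost or gained by flipping $X$. The hypotheses give
$$|X|/D\le\mathrm{vol}(X)\le\delta|X|.$$

Among all nonempty such sets, choose $X$ minimizing $\mathrm{vol}(X)\,2^{-|X|/p}$, and put $V=\mathrm{vol}(X)$. Comparison with $\mathcal R'$ and $\mathcal N'$ shows that both have volume at least $V$. As their volumes are less than $2^\lambda$, it also shows that $|X|>\lambda p$, whence $V\ge p/2$. By minimality,
$$\text{deleting at most }p\text{ members of }X\text{ leaves volume at least }V/2. \tag{2}$$

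Set
$$\sigma=\lceil\Lambda V/p\rceil,\qquad \rho=\Lambda^4\sigma,\qquad u=\rho\delta.$$
From $p/2\le V\le2\lambda p\delta$ we obtain
$$\sigma\le\Lambda^2\delta\le n,\qquad \sigma\le2\Lambda V/p,\qquad u\le2V/\Lambda. \tag{3}$$

*Step 3: move away from $k$ using the other side.* We choose a set $Y$ on the side opposite to $X$, with $u\le\mathrm{vol}(Y)\le2u$.

If $X\subseteq\mathcal N'$, take members of $\mathcal R'$ until their volume reaches $u$.

If $X\subseteq\mathcal R'$, cut $\mathcal N'$ into groups of volume between $u$ and $2u$, and a remainder of volume less than $u$. Volume is subadditive on $\mathcal N'$, so there are at least $(V-u)/(2u)\ge V/(4u)$ groups. Each of the $V$ objects lost by flipping $X$ lies in at most $D$ members. Hence some group $Y$ covers at most $4Du$ of these objects.

Let $\eta=1$ if $X\subseteq\mathcal R'$, and $\eta=-1$ otherwise. In both cases, for every $X'\subseteq X$,
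$$\eta\,(F(x^Y)-k)\le-u,\qquad \eta\,(F(x^{Y\cup X'})-k)\ge\mathrm{vol}(X')-(4D+2)u. \tag{4}$$

*Step 4: select weakly interacting kits.* Define the interaction of two kits as the total coefficient of the monomials of $F_0$ meeting both. The interactions of one kit sum to at most $\kappa D\delta$.

Following Lovász [18], partition the kits into $\lceil\kappa D\delta/\sigma\rceil$ classes so as to minimize the total interaction inside classes. Each kit has interaction at most $\sigma$ with the rest of its class, since otherwise moving it would improve the partition. By (3), there are at most $\Lambda^3\delta/\sigma$ classes. Some class therefore contains $\Lambda^3\sigma$ kits. Let $W$ be the union of that many kits from this class, so $|W|\le\kappa\Lambda^3\sigma$.

Leave $X\cup W$ free and fix everything else as in $x^{Y\cup\{e\}}$. Call the restriction $F_1$. An object contributing to a nonconstant term of $F_1$ lies in a member of $W$, or is counted by $\mathrm{vol}(X)$, or is counted by $\mathrm{vol}(Y)$. The nonconstant coefficients thus sum to at most $\delta|W|+V+2u\le2V$.

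At most $2DV/\sigma\le p$ variables have weight greater than $\sigma$ in $F_1$. Let $L$ consist of the other variables of $X$. By (2), (3) and (4), $\eta\,(F(x^{Y\cup L})-k)\ge u$. One flip changes $F$ by at most $\delta$, so, in Hamming distance,
$$\begin{aligned}
\eta\,(F-k)&<0\quad\text{at distance less than }\rho\text{ from }x^Y,\\
\eta\,(F-k)&>0\quad\text{at distance less than }\rho\text{ from }x^{Y\cup L}.
\end{aligned}\tag{5}$$

Steps 5 and 7 will each fix or isolate at most $2\Lambda^2\sigma$ variables to construct an absorber. Together with $W$ and $e$, these number at most $4\Lambda^2\sigma+\kappa\Lambda^3\sigma+1<\rho$. We may therefore apply (5) whatever values they take.

*Step 5: a first progression.* Apply Proposition 1 to $F_1$ and $L$, at $x$, with $b=\Lambda\sigma$. Let $c$ be the resulting $L$-content. By (5), flipping all remaining variables of $L$ changes the value, so $1\le c\le\sigma$.

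Proposition 2(a) gives an absorber $(I,J)$ whose sums contain $\sigma$ consecutive multiples of $c$. Fix $J$ accordingly.

*Step 6: the correct residue.* At least $\Lambda^3\sigma-2\Lambda^2\sigma\ge\Lambda\sigma$ of the kits in $W$ are still untouched. Temporarily fix all other free variables as in $x$. By Property 1, these sets are still kits, and the content is still $c_0$.

Choose a multiple $M$ of $c$ in $(\sigma,2\sigma]$. By Step 4, Proposition 2(b) applies with the kits as blocks. All values are congruent to $k$ modulo $c_0$, so some assignment to these kits gives $F\equiv k\pmod M$.

Keep this assignment, and release only the variables of $L$ that were temporarily fixed. The polynomial is now
$$\sum_{i\in I}w_ix_i+G,$$
where $G$ involves only the set $L'$ of free variables of $L\setminus I$. Every $w_i$ is a multiple of $c$, so $G(x)\equiv k\pmod c$.

*Step 7: return to $k$.* Repeat Step 5 for $G$ and $L'$. We obtain a content $c'\in[1,\sigma]$ and an absorber $(I',J')$ whose sums contain $\sigma$ consecutive multiples of $c'$. After fixing $J'$, the polynomial is
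$$\sum_{i\in I}w_ix_i+\sum_{i\in I'}w_ix_i+G',$$
and every value of $G'$ is congruent to $G(x)$ modulo $c'$.

The integer $k-G(x)$ is a multiple of $c$, and $c'\le\sigma$. Hence the first absorber has a sum $t\equiv k-G(x)\pmod{cc'}$. Fix $I$ to realize this sum. Every value of $k-t-G'$ is now a multiple of $c'$.

Starting from their values in $x$, flip the remaining variables of $L'\setminus I'$ one at a time. By (5), $k-t-G'$ starts on one side of all sums of the second absorber and ends on the other side. Each step changes it by at most $\sigma$. It cannot jump over $\sigma$ consecutive multiples of $c'$, so at some moment it equals one of these sums.

Fix $I'$ to realize that sum. Then $F=k$, and $e$ is selected. ∎

**Example 2.** The order $\sqrt n$ of $q$ is necessary in Proposition 3, without any complexity assumption. Among $n=2t^2$ objects, take pairwise disjoint sets: $t-1$ of size $t+1$ for $\mathcal R$, and $t-1$ of size $t$ for $\mathcal N$. With $C=\emptyset$, conditions 1–3 hold. An exchange would require $i(t+1)=jt$ with $1\le j\le t-1$, which is impossible.

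## 5. Using the exchanges

We now arrange the concepts of each frequency in a forest whose roots and edges have short descriptions.

**Definition 3 (Derivation).** A union $U$ is *derived* from a set $T\subseteq\mathcal O$ if
$$U=\bigcup\{S_i: i\le j,\ S_i\subseteq T\setminus H\}\ \cup\ \bigcup_{i\in B}S_i$$
for some $0\le j\le m$, some set $H$ of at most $3q\ln m+2$ objects, and some set $B$ of at most $5q$ indices.

In terms of concepts, a derivation uses both sides of the Galois connection. It adds a few objects, applies $f$, discards the attributes after $a_j$, adds a few attributes, and applies $g$. The number of triples $(j,H,B)$ is
$$\Xi=m^{O(q\log n)}=m^{O(\sqrt n\,\log^{41}n)}.$$

A *transversal* of a family is a set meeting all its members. The following standard alternative supplies either a short description or the new sets needed for an exchange.

**Proposition 4.** *A list of at most $m$ nonempty subsets of $\mathcal O$ either has a transversal of size at most $2q\ln m+1$, or has $2q$ members such that each object lies in at most $\lambda$ of them.*

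*Proof.* While some object lies in at least a fraction $1/(2q)$ of the remaining members, select it and delete those members. If this exhausts the list, it takes at most $2q\ln m+1$ steps.

Otherwise $N$ members remain, and each object lies in fewer than $N/(2q)$ of them. In particular, $N>2q$. Choose $2q$ members uniformly without replacement. A given object lies in at least $\lambda+1$ of them with probability at most $1/(\lambda+1)!<1/n$. A union bound finishes the proof. ∎

Associate with each union $U$ the binary word whose $i$th letter is 1 when $S_i\subseteq U$. Order the unions lexicographically by these words.

**Proposition 5.** *For every union $U$, either $U$ is derived from $\mathcal O$, or there is a lexicographically larger union $U'$ of the same size such that $U$ and $U'$ are derived from each other.*

*Proof.* Put $P_j=\bigcup\{S_i:i\le j,\ S_i\subseteq U\}$. Let $r_j$ be the least number of zero sets whose union with $P_j$ equals $U$. If $r_0\le4q$, then $U$ is derived from $\mathcal O$.

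Otherwise, since $r_m=0$ and $r_j$ decreases by at most one at each step, some $j$ has $r_j=4q$. Fix this $j$ and $4q$ zero sets attaining the minimum. Write $P=P_j$.

For $0\le s\le n$, consider the list
$$\mathcal M_s=\bigl(S_i\setminus P:\ i\le j,\ 1\le|S_i\setminus U|\le s\bigr).$$
Call it *easy* if it has a transversal of size at most $2q\ln m+1$. Such a transversal can be taken outside $P$.

If $\mathcal M_n$ is easy, with transversal $H$, the sets $S_i$ with $i\le j$ that avoid $H$ are exactly those contained in $U$. Thus $U$ is derived from $\mathcal O$.

Otherwise, let $s\ge1$ be least such that $\mathcal M_s$ is not easy. Let $H_1$ be a transversal of $\mathcal M_{s-1}$, outside $P$, of size at most $2q\ln m+1$.

*The new sets.* Proposition 4 gives $2q$ members of $\mathcal M_s$ covering each object at most $\lambda$ times. The $q$ smallest have size at most $\lambda n/q\le\delta$. Let $\mathcal N$ consist of the corresponding zero sets.

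*The removable sets.* By minimality, each of the $4q$ sets completing $P$ has an object lying neither in $P$ nor in any of the others. Add a uniformly random half of these sets to $P$, obtaining $C'$. An object lying in at least $\lambda$ of the $4q$ sets stays outside $C'$ with probability at most $2^{-\lambda}<1/n$. Choose a half for which no such object does.

Among the other $2q$ sets, let $\mathcal R$ consist of the $q$ with fewest objects outside $C'$. Each has at most $\lambda n/q\le\delta$ such objects. Add the remaining $q$ sets to $C'$, obtaining $C$.

*The exchange.* Proposition 3 now gives a union $U'\supseteq P$ with $|U'|=|U|$ that contains a member of $\mathcal N$. Among the first $j$ zero sets, $U'$ contains all those contained in $U$ and at least one more. It is therefore lexicographically larger. It is the union of $P$ and at most $5q$ zero sets, so it is derived from $U$ with $H=\emptyset$.

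*Recovering $U$.* Each member of $\mathcal N$ has at most $s$ objects outside $U$, so $|U'\setminus U|\le sq$. Consider the sets $S_i$ with $i\le j$ that are contained in $U'$ but not in $U$. Those with fewer than $s$ objects outside $U$ meet $H_1$. Each of the others contains at least a fraction $1/q$ of $U'\setminus U$. Greedy selection gives a transversal $H_2\subseteq U'\setminus U$ for them, of size at most $q\ln m+1$.

The set $H=H_1\cup H_2$ avoids $P$. For $i\le j$, it follows that $S_i\subseteq U'\setminus H$ exactly when $S_i\subseteq U$. Adding the $4q$ sets chosen initially derives $U$ from $U'$. ∎

**Theorem 2.** *The concepts satisfying any frequency constraint can be listed deterministically, in polynomial space, with delay $m^{O(\sqrt n\,\log^{41}n)}$.*

*Proof.* Form a tree whose nodes are an artificial root and the unions $U$ with $n-|U|\in\Gamma$. If $U$ is derived from $\mathcal O$, its parent is the root. Otherwise, its parent is the lexicographically first $U'$ satisfying Proposition 5. Along parents, the size is preserved and the word strictly increases, so every node reaches the root.

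We traverse this tree by reverse search [19]. The following times omit polynomial factors.

1. The parent of $U$ is computed in time $\Xi^2$. Test the derivations from $\mathcal O$, then run through the sets derived from $U$ and test each for a derivation back to $U$.
2. All children of a node are derived from it, or from $\mathcal O$ in the case of the root. Its lexicographically first child, or the next child after a given one, is therefore computed in time $\Xi^3$.
3. These operations give a depth-first traversal that stores only the current node, the direction of travel and the parity of the depth. Output a node on entry at even depth and on exit at odd depth [20], omitting the root. Only a bounded number of moves then separates consecutive outputs.

For a node $U$, output the concept $(f(O),O)$ with $O=\mathcal O\setminus U$. All searches use polynomial space. ∎

Under SH, Theorems 1 and 2 establish every entry of Table 2.

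**Example 3.** Jeudy and Rioult give two projections of $A\subseteq E$, according to whether $E$ is closed, that is, whether $f(g(E))=E$. Under SH this distinction changes the exponent. Consider
$$A\subseteq E\ \wedge\ \mathrm{Freq}(A)=\gamma.$$
If $E$ is closed, the concepts with $A\subseteq E$ are those of the matrix restricted to the columns in $E$. Theorem 2 applies, and the case $E=\mathcal A$ shows that the exponent is exactly $1/2$. For arbitrary $E$, the first matrix in the proof of Theorem 1 shows that the exponent is 1.

## 6. Conclusion

Under SH, transposition already gives the best exponent for eight of the nine conjunctions studied here. For two frequency thresholds, the best exponent is $1/2$. The improvement comes from an unconditional fact: the concepts of each frequency form a forest whose roots and edges are described by about $\sqrt n$ objects and attributes.

These results determine the exponents but not the lower-order factors. We have not optimized the power of $\log n$ in Theorem 2, which is far too large for practical use. Example 2 leaves open whether Proposition 3 holds with $q=O(\sqrt n\log n)$.

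## References

1. B. Jeudy, F. Rioult. Extraction de concepts sous contraintes dans des données d'expression de gènes. *CAp*, 2005.
2. B. Jeudy, F. Rioult. Database transposition for constrained (closed) pattern mining. arXiv:0902.1259.
3. S. O. Kuznetsov. On computing the size of a lattice and related decision problems. *Order* 18, 313–321, 2001.
4. S. O. Kuznetsov. Complexity of learning in concept lattices from positive and negative examples. *Discrete Applied Mathematics* 142, 111–125, 2004.
5. S. Rudolph, C. Săcărea, D. Troancă. Membership constraints in formal concept analysis. *IJCAI*, 2015.
6. L. Chen, C. Liu, R. Zhou, J. Xu, J. Li. Counting maximal bicliques in large sparse bipartite graphs by degeneracy-anchored enumeration. arXiv:2611.39567.
7. T. Uno, T. Asai, Y. Uchida, H. Arimura. An efficient algorithm for enumerating closed patterns in transaction databases. *Discovery Science*, 2004.
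8. F. Pan, G. Cong, A. K. H. Tung, J. Yang, M. J. Zaki. CARPENTER: finding closed patterns in long biological datasets. *KDD*, 2003.
9. J. Besson, C. Robardet, J.-F. Boulicaut. Constraint-based mining of formal concepts in transactional data. *PAKDD*, 2004.
10. B. Lin, Y. Chen. The parameterized complexity of $k$-edge induced subgraphs. arXiv:1105.0477.
11. Z. Galil, O. Margalit. An almost linear-time algorithm for the dense subset-sum problem. *SIAM Journal on Computing* 20, 1991.
12. P. Erdős, H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arithmetica* 9, 1964.
13. V. F. Lev. Consecutive integers in high-multiplicity sumsets. *Acta Mathematica Hungarica* 129, 2010. arXiv:0806.4580.
14. D. Conlon, J. Fox, H. T. Pham. Subset sums, completeness and colorings. Preprint, 2021.
15. R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory* 23, 1990.
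16. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
17. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
18. L. Lovász. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica* 1, 1966.
19. D. Avis, K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics* 65, 1996.
20. S. Nakano, T. Uno. Constant time generation of trees with specified diameter. *WG*, 2004.
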